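# Adversarial Bandit Convex Optimization with Blocking Constraints: Minimax Rates for Every Dimension and Period

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit convex optimization with blocking, playing a point forbids its $\varepsilon$-neighborhood during the following $p-1$ rounds. Existing bounds concern one fixed loss and match only for $p=2$. We allow an arbitrary sequence of convex Lipschitz losses and determine the minimax regret against the best $p$-periodic schedule, for every fixed dimension $d\ge1$ and period $p\ge2$. On the Euclidean ball it is
$$\sqrt T\,\big[1+(\varepsilon\sqrt T)^{\kappa/(\kappa+4)}\big]$$
up to a factor $T^{o(1)}$, which is polylogarithmic outside explicit critical cases. For $p\ge3$, the number $\kappa$ equals $d$, $d+\frac12$ or $d+1$ according to whether $p<d$, $p=d$ or $p>d$. For $p=2$ it equals $\max\{d-1,(d+5)/3\}$, so an adversary changes the exponent exactly when $d\le3$. The upper bound holds on every convex body. Its proof chains comparisons between nearby actions over increasing levels of cost. The lower bound uses convex losses whose optimal packings behave like rods sliding through fixed pivots.

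## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly selects a point of a convex set and observes only the loss at that point. Anonymous (2026) introduced a variant for applications in which a probe temporarily disturbs its surroundings: any $p$ consecutive actions must be pairwise at least $\varepsilon$ apart. For a fixed loss observed with noise, that paper bounds the regret by $\sqrt T[1+(\varepsilon\sqrt T)^a]$ up to logarithms, from above with $a=d/(d+2)$ and from below with $a=(d-1)/(d+3)$. The lower bound is shown to be tight for $p=2$.

We ask what blocking costs when the losses change arbitrarily. The comparator is the best feasible cycle of $p$ actions in hindsight. It extends both the packing benchmark of Anonymous (2026) and the periodic benchmark of Cesa-Bianchi et al. (2026). Without blocking, stochastic and adversarial BCO share the rate $\sqrt T$. With blocking, we obtain the following exponents of $T$ for fixed $\varepsilon$.

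| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $p=2$ | 2/3 | 13/19 | 7/10 | 5/7 |
| $p=3$ | 2/3 | 5/7 | 11/15 | 3/4 |
| $p=4$ | 2/3 | 5/7 | 3/4 | 13/17 |
| $p\ge5$ | 2/3 | 5/7 | 3/4 | 7/9 |

Our upper bound tolerates noise. For $p\ge3$ and $d\ge2$, it therefore also improves the stochastic upper bound above by a power of $T$.

The exponents come from the cost of comparing two actions. An adversary can add drifting constants to the losses, so the learner must alternate between actions to compare them. Blocking charges for this implicitly, because the other points of the cycle must make room. A point touches at most $p-1$ others. It thus has at most $p-1$ directions in which a displacement of length $r$ costs order $r$, while in the remaining directions the cost can be of order $r^2$. If $N(c)$ counts the candidate positions that cannot be compared at cost $c$, the regret is governed by $\max_c cN(c)$. The main difficulty is that these costs depend on unknown, nonsmooth losses. We handle it with a volume inequality for proximal maps (Lemma 3.4).

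**Related work.** Basu et al. (2019) introduced finite-arm blocking bandits, and Bishop et al. (2020) studied an adversarial version. Cesa-Bianchi et al. (2026) obtained the rate $T^{2/3}$ against periodic policies by relating blocking to switching costs. Our lower bound follows that connection and uses the multi-scale random walk of Dekel et al. (2014). The quantity $\max_c cN(c)$ is an analogue of the covering complexity of Koren et al. (2017), whose movement costs come from a known metric. Batching to limit switches appears in Arora et al. (2012).

For adversarial BCO, Bubeck et al. (2015) and Bubeck & Eldan (2016) combined minimax duality with the information-theoretic analysis of Russo & Van Roy (2016). See Bakhtiari et al. (2026) for recent progress on the dimension dependence. We use the same framework, and Lemma C.1 is a fixed-dimension form of the Bubeck–Eldan exploration theorem. From Anonymous (2026) we take buffer actions, compression of packings toward a minimizer, and the net of directions for $p=2$. Parametrizing convex objects by proximal or nearest-point maps goes back to Minty (1962) and Dudley (1974).

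## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let it contain the Euclidean ball $\mathbb B(o,r_0)$. We assume $p\ge2$, $T\ge3$ and
$$0<\varepsilon\le r_0/(4p).\tag{1}$$
An oblivious adversary fixes convex 1-Lipschitz losses $f_1,\dots,f_T:\mathcal X\to[0,1]$. In round $t$ the learner plays $x_t$ and observes $f_t(x_t)$. A policy is *admissible* if it always ensures $\|x_t-x_s\|\ge\varepsilon$ for $0<t-s<p$.

Rounds are grouped into *cycles* of length $p$. The position $i(t)\in\{1,\dots,p\}$ of round $t$ in its cycle is its *phase*. The *separation* of a tuple $P=(u_1,\dots,u_p)\in\mathcal X^p$ is $\min_{i\ne j}\|u_i-u_j\|$. A *packing* is a tuple of separation at least $\varepsilon$. The distance between two tuples is the largest distance between corresponding coordinates. The minimax regret is
$$\mathfrak R_T:=\inf_{\text{admissible policies}}\ \sup_{f_1,\dots,f_T}\Big\{\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{\text{packings }P}\sum_{t=1}^Tf_t(u_{i(t)})\Big\}.$$
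Define
$$\kappa:=\begin{cases}\max\{d-1,(d+5)/3\},&p=2,\\ d,&p\ge3,\ p<d,\\ d+\frac12,&p\ge3,\ p=d,\\ d+1,&p\ge3,\ p>d,\end{cases}\qquad \Phi:=\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac{\kappa}{\kappa+4}}\big].$$
Note that $\kappa\ge2$. Put $k:=\min\{p-1,d\}$ and $m:=d-k$.

The letter $C$ denotes positive constants depending only on $d,p,\mathcal X$. We call $(d,p)$ *critical* if $d=1$, or $p=d-1\ge3$, or $(d,p)=(4,2)$. The letter $\Lambda$ denotes a factor $C\exp(C\sqrt{\log T})$ in the critical cases and $C\log^CT$ otherwise. Both letters may change value between occurrences.

## 3 General Period: Upper Bound

Sections 3.1 and 3.2 apply to every $p\ge2$. Section 3.3 completes the argument for $p\ge3$.

### 3.1 Feasible moves

Two packings are *adjacent* if they differ in at most one coordinate. A *path* is a sequence of successively adjacent packings. Playing a path at one packing per cycle is admissible, since every window of $p$ actions is a rearrangement of one of its packings.

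**Lemma 3.1 (Jumps, dilation and repair).** *There is $s_0=s_0(d,p,\mathcal X)\in(0,1/4]$ with the following properties.*

*(a) After any admissible history, and for any packings $P,P'$, there is an admissible cycle within $4p\varepsilon$ of $P$ after which $P'$ can be played.*

*(b) For $0<s\le s_0$, every packing $P$ is joined to a packing of separation at least $(1+s)\varepsilon$ by a path of $p$ steps that stays within $Cs\varepsilon$ of $P$.*

*(c) For $s\ge0$, every tuple in $\mathcal X^p$ of separation at least $(1-s)\varepsilon$ is within $Cs\varepsilon$ of a packing.*

The proof is in Appendix A.

### 3.2 Tests and information

Appendix B reduces the problem to the following Bayesian setting, with $\varepsilon^2T\ge1$. The loss sequence is drawn from a known, finitely supported prior. The learner retains from each observation only a random bit with mean $f_t(x_t)$. The comparator is a random packing $\xi$ with finitely many values and entropy at most $C\log T$.

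Divide time into batches of $B$ cycles, where
$$B:=3\big\lceil(\varepsilon^2T)^{2/(\kappa+4)}\big\rceil,\qquad\delta:=1/B.$$
Fix a batch and condition on the past. **Within a batch, we measure both lengths and losses in units of $\varepsilon$.** The blocking radius becomes 1, and the losses remain 1-Lipschitz.

For a tuple of functions $\varphi=(\varphi_1,\dots,\varphi_p)$, write $\varphi(P):=\sum_i\varphi_i(u_i)$. Let $\mathbf f$ be the tuple of losses in an independent, uniformly chosen cycle of the batch. Set
$$g:=\mathbb E\,\mathbf f,\qquad g^\xi:=\mathbb E[\mathbf f\mid\xi],\qquad h^\xi:=g-g^\xi,\qquad v:=\min_{\text{packings }P}g(P).$$
All coordinates of $g$ and $g^\xi$ are convex and 1-Lipschitz. Let $x_i^\star$ minimize $g_i$ on $\mathcal X$.

For $0<c\le1$, a *$c$-test* is a functional $\mathcal T(\varphi)=\sum_{j=1}^M\alpha_j\varphi_{i_j}(a_j)$, with $M,|\alpha_j|\le C_0$, that satisfies two conditions.

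1. There is a path of at most $C_0$ packings, all with $g\le v+C_0c$, on which each $a_j$ occurs as an $i_j$-th coordinate.
2. For some $\lambda\in[0,C_0]$, every tuple $\varphi$ of convex 1-Lipschitz functions satisfies $\mathcal T(\varphi)^2\le C_0c+\lambda\mathcal T(\varphi-g)$.

The constant $C_0$ is fixed large enough for the tests constructed below. The first condition lets the learner afford $1/c$ measurements per batch. The second prevents the adversary from masking their average.

**Lemma 3.2 (Information from one batch).** *There are a number $\iota\ge0$ and an admissible way to play the batch, with expected loss at most $Bv+C$ and mutual information about $\xi$ at least $\varepsilon^2\iota/C$, such that the following holds for every $\eta\ge C\delta$. Every $c$-test with $c\ge\eta$ satisfies*
$$\mathbb P\big(|\mathcal T(h^\xi)|\ge\eta\big)\le c\,\iota/\eta^2,\tag{2}$$
*and every phase $i$ and point $a\in\mathcal X$ satisfy*
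$$\mathbb P\big(|h_i^\xi(a)|\ge\eta\big)\le\big(1+g_i(a)-g_i(x_i^\star)\big)\,\iota/\eta^2.\tag{3}$$

### 3.3 Chaining over costs

Let $p\ge3$. For an accuracy $\sigma$ and a cost $c\in[\sigma,1]$, define
$$N_\sigma(c):=c^{-m/2}\max\{c,\sqrt\sigma\}^{-k}.$$
The product $cN_\sigma(c)$ is maximized at $c=\sqrt\sigma$ if $m\le1$, and at $c=\sigma$ if $m\ge2$. In both cases,
$$\max_{\sigma\le c\le1}cN_\sigma(c)=\sigma^{1-\kappa/2}.\tag{4}$$

A *$\sigma$-base* is a packing $P$ with $g(P)\le v+2\sigma$ and $\|u_i-x_i^\star\|\le2p$ for all $i$. Fix a phase $i$, and let
$$\operatorname{prox}(z):=\arg\min_{y\in\mathcal X}\big\{g_i(y)+\tfrac12\|y-z\|^2\big\}.$$
This map is 1-Lipschitz and fixes $x_i^\star$. A crease of $g_i$ may prevent a point from moving cheaply. Its preimage under the proximal map can nevertheless always move.

**Lemma 3.3 (Cheaply reachable points).** *Let $P$ be a $\sigma$-base and let $2\sigma\le c\le s_0/2$. There is a $\sqrt\sigma$-separated set $Z_c(P)\subset\mathbb B(x_i^\star,C)$ whose size is independent of $P$ and at least $\sigma^{-d/2}/(CN_\sigma(c))$. Each $z\in Z_c(P)$ satisfies $\|\operatorname{prox}(z)-u_i\|^2\le Cc$. Moreover, a path of $p+1$ steps, on which $g\le v+Cc$, leads from $P$ to a packing with $i$-th coordinate $\operatorname{prox}(z)$.*

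The next lemma limits how many such sets can be perturbed independently by convex functions.

**Lemma 3.4 (Volume inequality).** *Let $A:=3(d+2)$ and $0<\eta\le1$. Let each of $Z_1,\dots,Z_n\subset\mathbb B(x_i^\star,R)$ be $\sqrt\eta$-separated. Suppose that convex 1-Lipschitz functions $F_1,\dots,F_n$ on $\mathcal X$ satisfy*
$$|F_s-g_i|\ge A\eta\ \text{ on }\operatorname{prox}(Z_s),\qquad |F_s-g_i|\le\eta\ \text{ on }\operatorname{prox}(Z_t)\ \text{ for }t\ne s.$$
*Then $\sum_s|Z_s|\le C(R+1)^d\eta^{-d/2}$.*

Suppose that $h^\xi$ is large at a base. We follow this discrepancy through the sets $Z_c$ as $c$ increases. At the level where it disappears, Lemma 3.4 shows that many values of $\xi$ are detected by a common test.

**Proposition 3.5 (Posterior tail bound).** *For $p\ge3$ and $\Delta\ge\Lambda\delta$,*
$$\mathbb P\big(g^\xi(\xi)\le v-\Delta\big)\le\Lambda\,\iota\,\big(\Delta^{-1}+\Delta^{-1-\kappa/2}\big).\tag{5}$$

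Appendix C proves these three statements. Integrating (5) and summing over batches gives the regret bound, as shown in Appendix B.

**Theorem 3.6 (General-period upper bound).** *Under (1), for every $d\ge1$ and $p\ge3$, we have $\mathfrak R_T\le\Lambda\Phi$.*

**Remark 3.7.** Suppose that the observation $Y_t$ includes independent centered sub-Gaussian noise. Draw the bit with mean $\frac12+Y_t/L$ clipped to $[0,1]$, for a suitable $L=O(\sqrt{\log T})$. Up to an error $T^{-2}$ in the means, this is bit feedback for the losses $\frac12+f_t/L$. Our upper bounds therefore persist with an extra factor $L$.

## 4 General Period: Lower Bound

**Theorem 4.1 (Lower bound).** *Let $\mathcal X$ be the unit ball. For every $d\ge1$, $p\ge2$ and $0<\varepsilon\le1/(4p)$, we have $\mathfrak R_T\ge\Phi/(C\log T)$.*

We describe the construction in units of $\varepsilon$. Let $e_1,\dots,e_d$ be the standard basis, and place pivots at $a_i=e_i/2$ for $i\le k$. The first point $x$ of a cycle pays $\sum_i\|x-a_i\|$. The next $k$ points $y_1,\dots,y_k$ pay $\|y_i-a_i\|$. By the triangle inequality, every packing pays at least $k$. Equality holds when each $[x,y_i]$ is a unit rod through its pivot, which is possible for every $x$ near the origin.

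Replacing $x$ by $x'$ while the $y_i$ stay fixed has a linear cost in the $k$ directions along the rods and a quadratic cost in the others. A small periodic barrier prevents the learner from avoiding the quadratic cost by moving slowly. We then hide a slightly better position in one of many cells and mask it with a random walk. Appendix E gives the proof.

## 5 Period Two: Matching Minimax Bounds

For $p=2$, nearly optimal pairs with nearly the same direction lie close to a common convex set. This permits the count
$$N_\sigma(c):=c^{-(d-1)/2}\min\big\{1/c,\sqrt{c/\sigma}\big\}.$$
Now $cN_\sigma(c)$ is maximized at $c=\sigma^{1/3}$ if $d\le4$, and at $c=\sigma$ if $d\ge4$. Thus (4) holds again.

In the setting of Section 3.2, call a packing *$c$-good* if $g(P)\le v+c$ and $\|u_i-x_i^\star\|\le5+c$ for $i=1,2$.

**Lemma 5.1 (Reference pairs).** *There is a constant $C_1\ge2$ with the following property. For $\delta\le\eta\le\sigma\le c\le\min\{s_0,1/C_1\}$, there is a set $W$ of $C_1c$-good packings with*
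$$|W|\le C\log^2T\,\sqrt{\sigma/\eta}\;N_\sigma(c).$$
*Each $c$-good packing $P$ has at most $C$ associated $c$-tests, which do not depend on $\xi$. If $|h^\xi|\le\eta$ on $W$ and $|\mathcal T(h^\xi)|\le\eta$ for these tests, then $|h^\xi(P)|\le C\eta$.*

Appendix D proves the lemma and deduces (5) for $p=2$.

**Theorem 5.2 (Period-two upper bound).** *Under (1), for every $d\ge1$ and $p=2$, we have $\mathfrak R_T\le\Lambda\Phi$.*

Theorems 3.6, 4.1 and 5.2 together give the main result.

**Corollary 5.3 (Minimax rate).** *On the unit ball, for all $d\ge1$, $p\ge2$, $T\ge3$ and $0<\varepsilon\le1/(4p)$,*
$$\frac{\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac\kappa{\kappa+4}}\big]}{C\log T}\ \le\ \mathfrak R_T\ \le\ \Lambda\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac\kappa{\kappa+4}}\big].$$

The result is information-theoretic. The policy comes from minimax duality, and the constants may be exponential in $d$. The hard instances use different losses in different phases, so they give no lower bound for a single fixed loss.

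## References

Anonymous. Stochastic bandit convex optimization with blocking constraints. arXiv:2612.38178, 2026.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.

N. Bishop, H. Chan, D. Mandal, and L. Tran-Thanh. Adversarial blocking bandits. *NeurIPS*, 2020.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.

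N. Cesa-Bianchi, J. Honda, Y. Kuroki, A. Miyauchi, and L. Zierahn. Learning periodic strategies in blocking bandits is as hard as bandits with switching costs. *COLT*, 2026.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

T. Koren, R. Livni, and Y. Mansour. Multi-armed bandits with metric movement costs. *NeurIPS*, 2017.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

## A Proof of Lemma 3.1

Given $n$ points, any segment longer than $2n\varepsilon$ contains a point at distance at least $\varepsilon$ from all of them. By (1), every point of $\mathcal X$ is an endpoint of a segment of length $4p\varepsilon$ in $\mathcal X$. For (a), choose each action on such a segment, avoiding the previous $p-1$ actions and the points of $P'$. The same argument moves any tuple by at most $4p\varepsilon$ to a packing, while keeping one prescribed coordinate fixed. This proves (c) for $s>s_0$.

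For the remaining claims, join two points of the tuple if their distance is below $2\varepsilon$. In each connected component choose a point $b$. With $\theta:=2p\varepsilon/r_0\le1/2$ and $0<t\le1$, apply to that component the map
$$x\mapsto(1-t\theta)x+t\theta\big(o+(x-b)/\theta\big).$$
The images lie in $\mathcal X$, since $\|x-b\|/\theta\le r_0$. The map is a homothety of ratio $\rho=1+t(1-\theta)\ge1+t/2$, and it moves each point by at most $Ct\varepsilon$. Choose $s_0$ so that this displacement is at most $\varepsilon/4$ when $t\le4s_0$. Different components then stay $3\varepsilon/2$ apart. Taking $t=4s$ proves (c).

For (b), take $t=2s$ and move the points of each component in decreasing order of distance from the center of its homothety. Put this center at the origin. If $x$ has moved and $y$ has not, then $\|x\|\ge\|y\|$, so
$$\|\rho x-y\|^2-\|x-y\|^2=(\rho-1)\big[(\rho+1)\|x\|^2-2\langle x,y\rangle\big]\ge0.$$
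Every intermediate tuple is therefore a packing. □

## B The Bayesian Reduction

**Reduction to the setting of Section 3.2.** Bounded horizons are covered by the constants. If $\varepsilon<T^{-1/2}$ and $T$ is large, use the policy for radius $T^{-1/2}$. By Lemma 3.1(c) with $s=1$, this changes the benchmark by at most $C\sqrt T$. Hence we may assume $\varepsilon^2T\ge1$.

Restrict attention to policies that use only the bits. If two loss sequences differ uniformly by at most $T^{-2}$, their transcripts can be coupled to agree with probability at least $1-1/T$. Their regrets then differ by $O(1)$. By the Arzelà–Ascoli theorem, it suffices to consider finitely many loss sequences. The corresponding regret vectors of randomized policies form a bounded convex set. By the minimax theorem, it suffices to bound the Bayesian regret under each prior on these sequences.

Let $\xi$ be the best packing in hindsight within a $1/T$-net of the packings. This costs at most 1 in regret, and $\xi$ has entropy at most $C\log T$. Append zero losses to complete the last batch.

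**Proof of Lemma 3.2.** A *plan* is a random list of $B$ packings. The list is rotated cyclically by an independent uniform offset and played at one packing per cycle. We replace a cycle using Lemma 3.1(a) if it is the first of the batch, or if its listed packing is not adjacent to the preceding one. Our lists need at most three replacements. Each entry lands in a uniform cycle, so the expected loss is at most $C$ plus the expected sum of $g$ over the list. Let $P^\star$ be a packing with $g(P^\star)=v$.

Consider a $c$-test whose path has $L$ packings and starts at $P_0$. A *trip* lasts $2L$ cycles. It draws $j\in\{1,\dots,M\}$ uniformly, walks from $P_0$ to the packing containing $a_j$, and waits there. In its $L$-th cycle it records the bit $Y$ observed at $a_j$. It then returns to $P_0$.

The list consists of $P_0$, then $n=\lceil1/c\rceil$ independent trips, and then copies of $P^\star$. It fits in the batch because $c\ge C\delta$. Its expected loss is at most $Bv+Cnc+C\le Bv+C$.

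Let $X$ be the average of $M\alpha_jY$ over the trips. First ignore replacements. Given the losses and the offset, the terms are independent and bounded. The mean of each is $\varepsilon$ times the value of $\mathcal T$ on the losses of its recording cycle, and this cycle is uniform in the batch.

A recording cycle is replaced only if it comes first in the batch. This has probability $n/B$ and affects one term. Under a coupling, it changes that term's bit with probability at most $C\varepsilon$. Using Jensen's inequality and the second condition on tests, we obtain
$$\big|\mathbb E[X\mid\xi]-\varepsilon\mathcal T(g^\xi)\big|\le C\varepsilon\delta,\qquad \mathbb E[X^2\mid\xi]\le C\big(c+|\mathcal T(h^\xi)|\big),\qquad\mathbb EX^2\le Cc.$$
The last bound uses $\mathbb E\,\mathcal T(\mathbf f-g)=0$.

For laws $\mu,\nu$, Cauchy–Schwarz and the inequality $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$ give
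$$(\mathbb E_\mu X-\mathbb E_\nu X)^2\le2\,\mathrm{KL}(\mu\|\nu)\,(\mathbb E_\mu X^2+\mathbb E_\nu X^2).$$
Apply this to the conditional and unconditional laws of $X$. If $s:=|\mathcal T(h^\xi)|\ge\eta\ge C\delta$ and $\eta\le c$, their divergence is at least $\varepsilon^2s^2/(C(c+s))\ge\varepsilon^2\eta^2/(Cc)$. Hence the plan yields information at least
$$\varepsilon^2\eta^2\,\mathbb P(|\mathcal T(h^\xi)|\ge\eta)/(Cc).$$

For (3), take a packing with $i$-th coordinate $a$ whose other coordinates are within $4p$ of those of $P^\star$. With probability $\theta=(1+g_i(a)-g_i(x_i^\star))^{-1}$, put two copies of it at the start of the list and record the bit at $a$ in the second copy. Fill all other entries with $P^\star$. The expected loss is again at most $Bv+C$. The same bias bound and Pinsker's inequality give information at least $\theta\varepsilon^2\eta^2\,\mathbb P(|h_i^\xi(a)|\ge\eta)/C$.

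Let $I$ be the supremum of the information over all these plans. Set $\iota=CI/\varepsilon^2$, and play a plan with information at least $I/2$. □

**From (5) to Theorems 3.6 and 5.2.** We have $v-g^\xi(\xi)\le p/\varepsilon\le p\sqrt T$. Integrating (5) gives
$$\mathbb E[v-g^\xi(\xi)]\le\Lambda\delta+\Lambda\iota\delta^{-\kappa/2}.$$
In the original units, the conditional regret of a batch is at most $\varepsilon(C+B\,\mathbb E[v-g^\xi(\xi)])$. There are at most $C\delta T$ batches. By the chain rule for mutual information, the expected sum of $\iota$ over them is at most $C\varepsilon^{-2}\log T$. The total regret is therefore at most
$$\Lambda\big(\varepsilon\delta T+\varepsilon^{-1}\delta^{-1-\kappa/2}\big)\le\Lambda\Phi.\qquad\square$$

## C Proofs of the General-Period Upper Bound

### C.1 Localization and scales

The statements of this subsection hold for every $p\ge2$.

**Lemma C.1 (Exploration).** *Let $G$ be continuous and convex on a compact convex set $K\subset\mathbb R^n$, and let $a<\min G$. There is a probability measure $\mu$ on $K$ such that every continuous convex $F$ with $\min F\le a$ satisfies $\mu\{|F-G|\ge(G-a)/7\}\ge1/C_n$, where $C_n$ depends only on $n$.*

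*Proof.* The case of a single point is trivial. Otherwise work in the affine hull of $K$, and normalize so that $G(0)=\min G=0$ and $a=-4$. Let $S=\{G\le1\}$, and let $|\cdot|$ be the norm with unit ball $S-S$. Take $\mu$ uniform on $K\cap5(S-S)$. The inequality $\operatorname{vol}(S-S)\le\binom{2n}n\operatorname{vol}(S)$ of Rogers & Shephard (1957) gives $\mu(S)\ge1/C_n$.

If $F\ge2$ on half of $S$, we are done. Otherwise let $S'=S\cap\{F<2\}$, and choose $x$ with $F(x)\le-4$.

- If $|x|\le8$, then $F\le-1$ on $(S'+x)/2$.
- If $|x|>8$, put $s=4/|x|$. Points of $(1-s)S'+sx$ have norm in $[3,5]$. By convexity, they satisfy $G\ge3$ and $F\le2$.

In either case the set lies in $K\cap5(S-S)$, has volume at least $2^{-n-1}\operatorname{vol}(S)$, and satisfies $G-F\ge(G+4)/7$. □

**Lemma C.2 (Localization).** *Let $\Delta\ge C\delta$. Outside an event of probability at most $C\iota(\Delta^{-1}+\Delta^{-2})$, the inequality $g^\xi(\xi)\le v-\Delta$ implies that some packing $P$ satisfies*
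$$\max_i\|u_i-x_i^\star\|\le2p,\qquad g^\xi(P)\le v-\Delta/2,\qquad\Delta/2\le h^\xi(P)\le8p^2.\tag{6}$$

*Proof.* Put $\Delta'=\Delta/(4p)$. For each $i$, exclude the events $|h_i^\xi(x_i^\star)|\ge\Delta'$ and $\min g_i^\xi\le\min g_i-\Delta'$. By (3), Lemma C.1 and Fubini's theorem, their total probability is at most
$$C\iota\sup_{t\ge0}\frac{1+t}{(\Delta'+t)^2}\le C\iota(\Delta^{-1}+\Delta^{-2}).$$
Process the coordinates of $\xi$ in turn. If the $i$-th is farther than $2p$ from $x_i^\star$, move it along the segment toward $x_i^\star$ to an unblocked point within distance $2p$ of $x_i^\star$, as in Appendix A. By convexity, $g_i^\xi$ increases by at most $g_i^\xi(x_i^\star)-\min g_i^\xi\le2\Delta'$. This gives the first two claims.

Since $g(P)\ge v$ and each $h_i^\xi$ is 2-Lipschitz, $\Delta/2\le h^\xi(P)\le\Delta/4+4p^2$. This gives the third. □

The excluded probability is within the bound (5), because $\kappa\ge2$.

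Fix a large constant $Q$. Discrepancies of size $\sigma>1/Q$ can be treated directly. If $|h^\xi(P)|\ge\sigma/7$ at a tuple within $2p+1$ of $(x_i^\star)_i$, then some $|h_i^\xi|$ is at least $\sigma/(14p)$ at one of $C$ fixed net points. Provided $\sigma\ge C\delta$, (3) gives
$$\mathbb P(\text{such a tuple exists})\le C\iota.\tag{7}$$

**Lemma C.3 (Scales).** *For $\delta\le\sigma\le1/Q$, there are $\sigma=c_0<\dots<c_{J+1}=1$ with $c_{j+1}\ge Qc_j$ and $c_{j+1}N_\sigma(c_j)\le\Lambda\sigma^{1-\kappa/2}$. Moreover, every factor of the form $C^{J+1}$ is at most $\Lambda$.*

*Proof.* Let $\omega=Qe^{\sqrt{\log T}}$ in the critical cases, and $\omega=Q$ otherwise. Define $c_{j+1}=\omega\sigma^{1-\kappa/2}/N_\sigma(c_j)$. Replace the first value exceeding $1/Q$ by 1 and stop. By (4), all earlier ratios $c_{j+1}/c_j$ are at least $\omega$. This proves both inequalities and gives $J\le C\sqrt{\log T}$ in the critical cases.

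In the other cases, $cN_\sigma(c)$ is a unimodal piecewise power function whose exponents are nonzero multiples of $1/2$. If $c^\star$ is its maximizer, then $cN_\sigma(c)\le\sigma^{1-\kappa/2}e^{-|\log(c/c^\star)|/2}$. Thus $t_j=\log(c_j/c^\star)$ obeys $t_{j+1}\ge t_j+|t_j|/2+\log Q$ for $j<J$. Hence $J\le C(1+\log\log T)$. □

### C.2 Proof of Lemma 3.3

Use Lemma 3.1(b) to reach a packing $P'=(u_j')_j$ of separation at least $1+2c$, with $g(P')\le v+L_1c$ for a constant $L_1$. Put $x=u_i'$. Choose an $m$-dimensional subspace $S$ orthogonal to all the vectors $u_j'-x$, and let $\Pi$ be the orthogonal projection onto $S^\perp$. For $y\in\mathcal X$ and $j\ne i$,
$$\|y-u_j'\|\ge1+2c-\|\Pi(y-x)\|.\tag{8}$$
Apply Lemma 3.1(c) to $P'$ with $x$ replaced by $y$. Since every packing has $g\ge v$, there is a constant $L_2$ with
$$g_i(y)-g_i(x)\ge-L_1c-L_2\|\Pi(y-x)\|.\tag{9}$$

Put $L=L_1+L_2+1$. For $\zeta\in S$ with $\|\zeta\|\le\sqrt c$, let $y_\zeta$ minimize
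$$g_i(y)+\tfrac12\|y-x-\zeta\|^2+L\|\Pi(y-x)\|$$
over $\mathcal X$. Comparison with $y=x$, together with (9), yields
$$g_i(y_\zeta)\le g_i(x)+c,\qquad\|\Pi(y_\zeta-x)\|\le c,\qquad\|y_\zeta-x\|^2\le Cc.$$
By the optimality condition, $y_\zeta=\operatorname{prox}(x+\zeta+n_\zeta)$ for some $n_\zeta\in S^\perp$ with $\|n_\zeta\|\le L$.

Let $Z_c(P)$ consist of the points $z=x+\zeta+n_\zeta+\zeta'$. Here $\zeta\in S$ and $\zeta'\in S^\perp$ range over cubic lattices of spacing $\sqrt\sigma$, subject to $\|\zeta\|\le\sqrt c$ and $\|\zeta'\|\le c$. This set is $\sqrt\sigma$-separated. Its size is at least
$$(c/\sigma)^{m/2}\max\{1,c/\sqrt\sigma\}^k/C=\sigma^{-d/2}/(CN_\sigma(c)).$$
Finally, $\|\operatorname{prox}(z)-y_\zeta\|\le c$. By (8), replacing $x$ by $\operatorname{prox}(z)$ gives a packing adjacent to $P'$. The remaining bounds follow from those for $y_\zeta$. □

### C.3 Proof of Lemma 3.4

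After discarding at most half of all the points, we may assume that $F_s-g_i$ has the same sign on $Y_s:=\operatorname{prox}(Z_s)$ for every $s$. Remove empty sets. If only one set remains, a volume comparison finishes the proof.

We first construct convex 1-Lipschitz functions $\phi_s$ with
$$\phi_s\ge g_i\ \text{ on }Y_s,\qquad\phi_s\le g_i-\eta\ \text{ on }Y_t\quad(t\ne s).\tag{10}$$
For the positive sign, take $\phi_s=F_s-A\eta$.

For the negative sign, fix $y\in Y_s$. Let $\mathcal A_y$ be the set of 1-Lipschitz affine functions $\ell$ with $\ell(y)\ge g_i(y)-\eta$ and $\ell\le g_i+\eta$ on $\bigcup_tY_t$. This set is compact and convex, of dimension at most $d+1$. For each $t\ne s$, it contains a supporting affine function of $F_t$ at $y$, which is at most $g_i-A\eta$ on $Y_t$.

Let $\ell_y$ be the centroid of $\mathcal A_y$. By Minkowski's centroid inequality, a nonnegative affine functional on an $n$-dimensional convex body takes at the centroid at least $1/(n+1)$ times its maximum. Applying this to $\ell\mapsto g_i(y')+\eta-\ell(y')$ gives $\ell_y(y')\le g_i(y')-2\eta$ for all $y'\in Y_t$, $t\ne s$. Hence $\phi_s=\eta+\max_{y\in Y_s}\ell_y$ satisfies (10).

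Let $\Omega_s$ be the union of the disjoint open balls of radius $\sqrt\eta/2$ around the points of $Z_s$. Write $q_z(y)=g_i(y)+\frac12\|y-z\|^2$. For $z\in\Omega_s$, let $y_s(z)$ minimize $q_z$ over $Y_s$, breaking ties in a fixed order. If $z$ lies in the ball around $z_0$ and $y_0=\operatorname{prox}(z_0)$, strong convexity gives
$$q_z(y)-q_z(y_0)\ge\tfrac12\|y-y_0\|^2-\langle z-z_0,y-y_0\rangle\ge-\eta/8\qquad(y\in\mathcal X).$$
Thus $y_s(z)$ minimizes $q_z$ over $\mathcal X$ up to $\eta/8$.

Fix subgradients $\gamma_s(y)$ of $\phi_s$ of norm at most 1, and define
$$\Psi(s,z):=z+y_s(z)+\gamma_s(y_s(z)),\qquad z\in\Omega_s.$$
We claim that $\Psi$ is injective. Write $y=y_s(z)$ and $y'=y_t(z')$, and note that
$$\langle z-z',y-y'\rangle=q_z(y')-q_z(y)+q_{z'}(y)-q_{z'}(y').\tag{11}$$

- If $s=t$ and $y=y'$, then $\Psi$ translates $z$ and $z'$ by the same vector.
- If $s=t$ and $y\ne y'$, then (11) is nonnegative. Monotonicity of $\gamma_s$ gives $\langle\Psi(s,z)-\Psi(s,z'),y-y'\rangle>0$.
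- If $s\ne t$, then (11) is at least $-\eta/4$. By (10),
$$\langle\gamma_s(y)-\gamma_t(y'),y-y'\rangle\ge\phi_s(y)-\phi_s(y')+\phi_t(y')-\phi_t(y)\ge2\eta,$$
so again $\langle\Psi(s,z)-\Psi(t,z'),y-y'\rangle>0$.

The map $\Psi$ is therefore an injective piecewise translation. Its image lies in a ball of radius $2R+2$, whose volume consequently bounds $\sum_s\operatorname{vol}(\Omega_s)$. □

### C.4 Proof of Proposition 3.5

For a packing satisfying (6), choose $\sigma\in\{2^l\Delta/2:l\ge0\}$ with $\sigma\le h^\xi(P)<2\sigma$. Then $P$ is a $\sigma$-base, and $h_i^\xi(u_i)\ge\sigma/p$ for some $i$. The boundedly many values $\sigma>1/Q$ are covered by (7). It suffices to show, for each phase $i$ and each $\sigma\le1/Q$, that such a base exists with probability at most $\Lambda\iota\sigma^{-1-\kappa/2}$.

Take the scales of Lemma C.3. For a $\sigma$-base $P$ and $1\le j\le J$, put $Z^j(P)=Z_{c_j}(P)$. Put $Z^0(P)=\{u_i+\gamma\}$, where $\gamma$ is a subgradient of $g_i$ at $u_i$ of norm at most 1. The proximal image of this point is $u_i$. For every $0\le j\le J$, the size $M_j=|Z^j(P)|$ is at least $\sigma^{-d/2}/(CN_\sigma(c_j))$.

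Write $H^\xi=h_i^\xi\circ\operatorname{prox}$ and $\eta_j=(\sigma/p)(2A)^{-j}$. The assumption $\Delta\ge\Lambda\delta$ ensures $\eta_{J+1}\ge C\delta$. Call $\xi$ *active at level $j$* if, for some $\sigma$-base $P$, we have $|H^\xi|\ge\eta_j$ on at least half of $Z^j(P)$. The event to be bounded implies activity at level 0.

Let $E_j$ be the event that $j$ is the largest active level, and suppose it has positive probability. Fix a witnessing base $P(\xi)$ for each $\xi\in E_j$. Put $\eta=\eta_j/A=2\eta_{j+1}$. Draw $\xi,\xi'$ independently conditional on $E_j$, draw $z$ uniformly from $Z^j(P(\xi'))$, and set
$$q:=\Pr(|H^\xi(z)|>\eta).$$

To bound $q$ from below, take independent copies $\xi_1,\dots,\xi_n$ conditional on $E_j$. In $Z^j(P(\xi_s))$, keep the points at which $|H^{\xi_s}|\ge A\eta$ and $|H^{\xi_t}|\le\eta$ for all $t\ne s$. The expected total number kept is at least $nM_j(\frac12-(n-1)q)$. By Lemma 3.4, the total never exceeds $C\eta^{-d/2}$. Hence $q>0$, and the choice $n=\lfloor1/(4q)\rfloor+1$ gives
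$$1/q\le C\eta^{-d/2}/M_j\le C^{J+1}N_\sigma(c_j).$$

Suppose $j<J$, and draw $z'$ uniformly from $Z^{j+1}(P(\xi'))$. Since $\xi$ is inactive at level $j+1$, we have $|H^\xi(z')|<\eta_{j+1}$ with probability at least $1/2$, given $\xi,\xi',z$. Thus $|H^\xi(z)-H^\xi(z')|\ge\eta_{j+1}$ with probability at least $q/2$.

By Lemma 3.3, the functional $\varphi\mapsto\varphi_i(\operatorname{prox}z)-\varphi_i(\operatorname{prox}z')$ is a $c_{j+1}$-test with $\lambda=0$. Its path passes through $P(\xi')$. This test is independent of $\xi$, so (2) gives
$$\mathbb P(E_j)\,q/2\le c_{j+1}\iota/\eta_{j+1}^2.$$
For $j=J$, (3) gives $\mathbb P(E_J)\,q\le C\iota/\eta^2$ instead. In both cases,
$$\mathbb P(E_j)\le C^{J+1}\iota\,\sigma^{-2}c_{j+1}N_\sigma(c_j)\le\Lambda\iota\,\sigma^{-1-\kappa/2}.$$
Summing over $j$, $i$ and $\sigma$ proves (5). □

## D Proofs for Period Two

### D.1 Proof of Lemma 5.1

Let $u$ range over a $\sqrt c$-net of the unit sphere of size at most $Cc^{-(d-1)/2}$. Let $\Omega_u$ be the set of $C_1c$-good packings $(x,y)$ with $\langle u,y-x\rangle\ge1$. This set is compact and convex, with diameter at most $C$.

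Lemma 3.1(b) moves a $c$-good $P$ to a packing $P'$ of separation at least $1+c$. For a suitable $C_1$, the packing $P'$ is $C_1c$-good. It lies in some $\Omega_u$, since $(1+c)(1-c/2)\ge1$. The difference $\varphi(P)-\varphi(P')$ is a $c$-test.

**Tests inside $\Omega_u$.** Put $s(x,y)=\langle u,x\rangle$, and call the level sets of $s$ in $\Omega_u$ *slices*. Let $P_1=(x_1,y_1)$ and $P_2=(x_2,y_2)$ lie in $\Omega_u$, with $s(P_1)\le s(P_2)$. Then $(x_1,y_2)$ is a packing adjacent to both. If $P_1$ and $P_2$ are within distance $Cc$, it follows that $\varphi(P_1)-\varphi(P_2)$ is a $c$-test.

If $P_1$ and $P_2$ lie in one slice, then $(x_2,y_1)$ is also a packing. Hence
$$g(x_1,y_2)=g(P_1)+g(P_2)-g(x_2,y_1)\le v+2C_1c.$$
For a convex combination of boundedly many packings in one slice, the Jensen gap
$$\mathcal J(\varphi)=\sum_j\beta_j\varphi(P_j)-\varphi\Big(\sum_j\beta_jP_j\Big)$$
therefore satisfies the first condition on tests. It also satisfies the second, since $0\le\mathcal J(\varphi)\le C$ and $\mathcal J(g)\le C_1c$ imply $\mathcal J(\varphi)^2\le C\mathcal J(\varphi)\le Cc+C\mathcal J(\varphi-g)$.

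Now suppose that $R=\sum_j\alpha_jP_j$ within one slice, with boundedly many terms, $\sum_j\alpha_j=1$ and $|\alpha_j|\le C$. Move the negative terms to the left and normalize. This gives two convex combinations with the same barycenter. Thus $\varphi(R)-\sum_j\alpha_j\varphi(P_j)$ is a bounded multiple of a difference of two $c$-tests.

**Reduction to segments.** Every point of a slice is an affine combination, with coefficients in $[-1,1]$, of the vertices of a maximum-volume simplex in that slice. This follows from Cramer's rule, as for the barycentric spanners of Awerbuch & Kleinberg (2008). If $s$ is constant on $\Omega_u$, use these vertices as degenerate segments.

Otherwise rescale $s$ affinely so that its range is $[0,1]$. Choose $E_0,E_1$ in the extreme slices, and put $E_t=(1-t)E_0+tE_1$. For each power of two $t\in[c/2,1/2]$, let $V_{t,j}$ be the simplex vertices of the slice $s=t$. Take the segments $[E_0,V_{t,j}]$, the analogous segments from $E_1$ to the slices $s=1-t$, and $[E_0,E_1]$. There are at most $C\log T$ segments.

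At the price of one more test, replace $P'$ by $R=(1-c)P'+cE_{1/2}$. By symmetry, assume that $s:=s(R)$ lies in $[t/2,t]$ for one of the chosen $t$. Put $\theta=(t-s)/(1-s)\le1/2$. Both $(1-\theta)R+\theta E_1$ and $(1-\theta)E_s+\theta E_1$ lie in slice $t$. Subtracting their representations gives $R-E_s=\sum_j\beta_jV_{t,j}$, with $\sum_j\beta_j=0$ and $|\beta_j|\le4$. Therefore
$$R=E_s+\frac ts\sum_j\beta_j\Big(E_0+\frac st(V_{t,j}-E_0)\Big).$$
This expresses $R$ as a bounded affine combination of points on our segments, all in the slice of $R$. It remains to control $h^\xi$ at these points.

**Reference pairs on a segment.** There are two ways to do so. The first is to take $C/c$ points at spacing at most $c$. Each point of the segment is then compared with one of them by a $c$-test.

The second is to cut the segment into $C\sqrt{c/\eta}\,\log T$ pieces, on each of which $g$ is within $\eta$ of an affine function. To construct them, remove two end pieces of length at most $\eta/C$. Divide the rest into $C\log T$ intervals $I$, each at distance at least $|I|$ from both ends. Since $g$ is convex with oscillation at most $C_1c$, its slope on $I$ has absolute value at most $C_1c/|I|$. Cut $I$ into at most $2n$ pieces of length at most $|I|/n$ and slope variation at most $2C_1c/(n|I|)$, where $n=\lceil\sqrt{2C_1c/\eta}\rceil$.

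Take the endpoints and midpoint of each piece. A convex function bounded by $2\eta$ in absolute value at these three points is bounded by $6\eta$ on the piece. Hence $|h^\xi|\le\eta$ at these points implies $|h^\xi|\le7\eta$ on the piece.

Let $W$ be the union, over all $u$ and all segments, of the smaller of these two point sets. It has the stated size. □

### D.2 Proof of (5) for $p=2$

By Lemma C.2, it suffices to bound the probability of the event $E$ that (6) holds for some $P$. We may assume $\Delta\le64$. Apply Lemma 3.1(b) to $P$ with $s=\Delta/C$. The resulting packing has $g^\xi\le v-\Delta/4$. It lies in one of the convex sets
$$K_u=\{(x,y)\in\mathcal X^2:\langle u,y-x\rangle\ge1,\ \|x-x_1^\star\|\le5,\ \|y-x_2^\star\|\le5\},$$
where $u$ ranges over a $\sqrt s$-net of size at most $C\Delta^{-(d-1)/2}$.

Partition $E$ according to $u$. Since $g\ge v$ on $K_u$, Lemma C.1 and Fubini's theorem give a fixed $P_u\in K_u$ such that
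$$|h^\xi(P_u)|\ge\big(g(P_u)-v+\Delta/4\big)/7$$
on at least a $1/C$ fraction of the $u$-th part. For $\sigma\in\{2^l\Delta/4:l\ge0\}$, let $W_0(\sigma)$ contain those $P_u$ with $g(P_u)-v+\Delta/4\in[\sigma,2\sigma)$. Then
$$\mathbb P(E)\le C\sum_\sigma\mathbb P\Big(\max_{W_0(\sigma)}|h^\xi|\ge\sigma/7\Big).$$
The boundedly many nonempty terms with $\sigma>1/Q$ are covered by (7).

For $\sigma\le1/Q$, take the scales of Lemma C.3. Put $\eta_j=(\sigma/7)L^{-j}$, where the constant $L\ge2$ exceeds the final constant in Lemma 5.1. For $1\le j\le J$, let $W_j$ be the set given by that lemma for $(c_j,\eta_j)$. Because $Q\ge C_1$, all members of $W_j$ are $c_{j+1}$-good.

Consider the largest $j$ with $\max_{W_j}|h^\xi|\ge\eta_j$. If $j<J$, then one of $C|W_j|$ fixed $c_{j+1}$-tests exceeds $\eta_{j+1}$ in absolute value. If $j=J$, then some $|h_i^\xi|$ is at least $\eta_J/2$ at one of $2|W_J|$ fixed points. Also, $|W_0|\le C(\sigma/\Delta)^{(d-1)/2}N_\sigma(\sigma)$. By (2), (3) and Lemma C.3, the term for $\sigma$ is at most
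$$C^{J+1}\frac\iota{\sigma^2}\sum_{j=0}^Jc_{j+1}|W_j|\le\Lambda\iota\,\sigma^{-1-\kappa/2}(4\sigma/\Delta)^{(d-1)/2}\le\Lambda\iota\,\sigma^{-1}\Delta^{-\kappa/2}.$$
The last step uses $\kappa\ge d-1$. Summing over $\sigma$ proves (5). □

## E Proof of the Lower Bound

### E.1 Rods, barriers and bumps

Work in units of $\varepsilon$, so that the domain is a ball of radius at least $4p$. For $i\le k$, put $a_i=e_i/2$ and $r_i(x)=\|x-a_i\|$. Given a function $b\ge0$, define
$$\varphi_1=\sum_{i\le k}r_i+b,\qquad\varphi_{i+1}=r_i\quad(i\le k),\qquad\varphi_i=0\quad(i>k+1).$$
The *excess* of a packing $P=(x,y_1,\dots,y_{p-1})$ is
$$\mathcal E(P):=\varphi(P)-k=b(x)+\sum_{i\le k}\big(r_i(x)+r_i(y_i)-1\big).$$
Every term on the right is nonnegative. If $x$ is near the origin and $b(x)=0$, then $x$ starts a packing of zero excess. Indeed, take $y_i=x+(a_i-x)/r_i(x)$ for $i\le k$, and put the remaining points at $-2e_1,-3e_1,\dots$.

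**Lemma E.1 (Hard family).** *For every sufficiently small $\delta>0$, there are $\gamma\in[\delta/C,\delta]$, $c\in(0,1]$ and $K\ge2$ with $Kc\ge\delta^{1-\kappa/2}/C$, and nonnegative $C$-Lipschitz functions $b,\psi_1,\dots,\psi_K$ with $b(0)=0$, such that the following hold.*

*(i) The functions $\varphi_1$ and $\varphi_1-\psi_j$ are convex.*

*(ii) We have $\sum_j\psi_j\le\gamma$, and each $\psi_j$ equals $\gamma$ at the first point of a packing of zero excess.*

*(iii) If packings $P,P'$ differ only in their first points $x,x'$, then*
$$\sum_j|\psi_j(x)-\psi_j(x')|\le C\gamma\,\big(\mathcal E(P)+\mathcal E(P')\big)/c.$$

*Proof.* In the setting of (iii), write $E=\mathcal E(P)+\mathcal E(P')$. The formula for the excess gives
$$b(x)+b(x')\le E,\qquad|r_i(x)-r_i(x')|\le E.\tag{12}$$

**Dimension one.** Take $b(x)=(|x|-0.1)_+$, $K=2$, $c=1$ and $\gamma=\delta/5$. Let $\psi_\pm(x)=\gamma(\frac12\pm5\bar x)$, where $\bar x$ is $x$ clipped to $[-0.1,0.1]$. The kinks of $b$ give (i), and the points $\pm0.1$ give (ii). If $x,x'\le1/2$, then $|x-x'|\le E$ by (12). Otherwise $E\ge0.4$. This proves (iii).

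**Construction for $d\ge2$.** Use the coordinates
$$\alpha_i=r_i(x)-\tfrac12\quad(i\le k),\qquad\beta_j=x_{k+j}/r_1(x)\quad(j\le m).$$
Their Jacobian at the origin is invertible. They therefore map a small open ball $V\subset\mathbb B(0,0.1)$ around the origin diffeomorphically onto a set containing $[-2\tau,2\tau]^d$, for a constant $\tau\le1/16$. Choose widths as follows.

| Case | $\ell$ | $w$ |
|---|---|---|
| $3\le p<d$ | $\delta^{1/2}$ | $\delta^{1/2}$ |
| $p\ge\max\{3,d\}$ | $\delta^{1/2}$ | $\delta^{1/4}$ |
| $p=2$, $d\le4$ | $\delta^{1/3}$ | $\delta^{1/6}$ |
| $p=2$, $d>4$ | $\tau$ | $\delta^{1/2}$ |

For small $\delta$ we have $\ell,w\le\tau$. Put $c=\min\{\ell,w^2\}$. On $V$, set $b=0$ if $m=0$. Otherwise, for a small constant $\lambda>0$, set
$$b=\lambda w^2\Big[\big(\alpha_1-\sin(2\pi\beta_1/w)\big)^2+\sum_{j=2}^m\sin^2(2\pi\beta_j/w)\Big].$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. For each center $(\alpha^0,\beta^0)\in(\ell\mathbb Z^k\times w\mathbb Z^m)\cap[-\tau,\tau]^d$, define the bump
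$$\psi=\gamma\prod_{i\le k}\chi\Big(\frac{\alpha_i-\alpha_i^0}\ell\Big)\prod_{j\le m}\chi\Big(\frac{\beta_j-\beta_j^0}w\Big),$$
extended by zero outside $V$. There are $K\ge\ell^{-k}w^{-m}/C$ bumps. In every row of the table, this gives $Kc\ge\delta^{1-\kappa/2}/C$.

The bumps have disjoint supports. For each center, $b$ vanishes at a point with $\alpha=\alpha^0$ and $\|\beta-\beta^0\|_\infty\le w/8$. This proves (ii).

**Convexity.** Suppose $p\ge3$. Then $k\ge2$, so $\sum_ir_i$ is strongly convex on $V$. The Hessians of $b$ and $\psi$ have norms at most $C\lambda$ and $C\gamma/\delta$. Taking $\lambda$ and $\gamma/\delta$ to be small constants gives (i) on $V$.

Suppose $p=2$. Decompose a direction $z$ into its scalar component $z_r$ along $x-a_1$ and its orthogonal component $z_\perp$. The derivatives along $x+tz$ satisfy
$$\dot\alpha_1=z_r,\qquad\ddot\alpha_1=\|z_\perp\|^2/r_1,\qquad\|\dot\beta\|\le C\|z_\perp\|,\qquad\|\ddot\beta\|\le C\|z_\perp\|(\|z_\perp\|+|z_r|).$$
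Hence $\ddot b\ge2\lambda w^2z_r^2-C\lambda(w|z_r|\|z_\perp\|+\|z_\perp\|^2)$. Since $1/r_1\ge5/3$, for small $\lambda$ we get
$$\ddot\varphi_1\ge\lambda w^2z_r^2+\|z_\perp\|^2,\qquad|\ddot\psi|\le\frac{C\gamma}{\ell^2w^2}\big(w^2z_r^2+\|z_\perp\|^2\big).$$
Both rows with $p=2$ have $\ell^2w^2\ge\delta/C$. A small constant $\gamma/\delta$ again gives (i) on $V$.

Extend $\varphi_1$ to $\mathbb R^d$ as the supremum of $\sum_ir_i$ and the tangent planes of $\varphi_1$ at points of $V$. Define $b=\varphi_1-\sum_ir_i\ge0$ everywhere. The extension is convex and $C$-Lipschitz. Each bump has compact support in $V$, so $\varphi_1-\psi_j$ is locally convex, and hence convex.

**Cost of changing the first point.** By (ii), claim (iii) is immediate unless $E\le c/C'$, where $C'$ is a constant that we may take large. Assume this. At most two bumps have $x$ or $x'$ in their support. Consider one of them, and suppose by symmetry that its support contains $x$.

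We have $r:=r_1(x)\in[0.4,0.6]$. Both $R:=r_1(y_1)$ and $r_1(x')$ then lie in $[0.3,0.7]$. With the unit vectors $n=(x-a_1)/r$ and $\nu=(a_1-y_1)/R$,
$$1\le\|x-y_1\|^2=(r+R)^2-rR\|n-\nu\|^2.$$
Since $r+R\le1+E$, this gives $\|n-\nu\|^2\le CE$. The same holds for $x'$. Together with (12), we obtain $\|x-x'\|^2\le CE$. Thus $x'\in V$ and $\|\beta(x')-\beta(x)\|_\infty\le w/16$.

Next, $b(x)\le E$ and $|\alpha_1(x)|\le1/8$ imply $|\sin(2\pi\beta_j(x)/w)|\le1/4$ for every $j$. On the support of the bump, this forces $\|\beta(x)-\beta^0\|_\infty\le w/16$. All factors involving $\beta$ therefore equal 1 at both $x$ and $x'$. By (12), $|\psi(x)-\psi(x')|\le C\gamma E/\ell\le C\gamma E/c$. □

### E.2 Change of measure and completion of the proof

First take $f_t(x)=(1+\omega_t\langle e_1,x\rangle)/2$ with independent uniform signs $\omega_t$. Every policy has expected loss $T/2$. The better of the two packings $((\pm\frac12+i\varepsilon)e_1)_{i\le p}$ has expected loss $T/2-\frac14\mathbb E|\sum_t\omega_t|$. Thus $\mathfrak R_T\ge\sqrt T/C$. We may now assume that $\varepsilon^2T\ge1$ and that $T$ is large.

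Put $n=\lfloor T/p\rfloor$, and use zero losses after cycle $n$. For a large constant $L$, apply Lemma E.1 with
$$\delta=(L\varepsilon^2T\log^3T)^{-2/(\kappa+4)}.$$
For large $T$, we have $\gamma n\ge1$.

We use the walk of Dekel et al. (2014). Let $\rho(l)$ be obtained from $l$ by changing its lowest binary 1 to 0. Set $W_0=0$ and $W_l=W_{\rho(l)}+\zeta_l$, with independent $\zeta_l\sim N(0,s^2)$. Their Lemma 2 states that each $W_l$ is a sum of at most $\lfloor\log_2n\rfloor+1$ increments. It also states that each integer lies in at most that many of the intervals $(\rho(l),l]$, $l\le n$. With $s=1/(C\log T)$, we have $\max_l|W_l|\le1/4$ with probability at least $0.9$.

Put $\psi_0=0$. Under hypothesis $j\in\{0,\dots,K\}$, the loss in phase $i$ of cycle $l$ is, in the original units,
$$\frac12+\frac\varepsilon{C_2}\varphi_i(x/\varepsilon)+\mathbf 1\{i=1\}\Big(W_l-\frac\varepsilon{C_2}\psi_j(x/\varepsilon)\Big).$$
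For a large constant $C_2$, these losses are convex and 1-Lipschitz. They take values in $[0,1]$ whenever $\max_l|W_l|\le1/4$. For the analysis, clip any observation outside $[0,1]$ before passing it to the policy.

Let $P_l$ be the rescaled packing played in cycle $l$, and let $z_l$ be its first point. Under hypothesis $j\ge1$, the regret is at least $\varepsilon R_j/C_2$, where
$$R_j:=\sum_{l\le n}\big[\mathcal E(P_l)+\gamma-\psi_j(z_l)\big]\ge0.$$
By Lemma E.1(ii), the events $A_j=\{R_j<\gamma n/4\}$ are disjoint.

Stop the transcript at the end of the first cycle $n_\star$ in which the cumulative excess exceeds $\gamma n$, or at $n_\star=n$ if there is none. Each $A_j$ is determined by the stopped transcript.

By admissibility, replacing $z_l$ by $z_{l+1}$ in $P_l$ gives a packing $P_l'$. Telescoping and the bounds $0\le\varphi_1(z_l)\le\mathcal E(P_l)+k$ give
$$\sum_{l\le n_\star-2}\mathcal E(P_l')\le\sum_{l\le n_\star-1}\mathcal E(P_l)+k\le\gamma n+k.$$
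Adopt the convention $\psi_j(z_0)=0$. Apply Lemma E.1(iii), and use (ii) for the first and last steps. This yields
$$\sum_{j=1}^K\sum_{l\le n_\star}|\psi_j(z_l)-\psi_j(z_{l-1})|\le C\gamma^2n/c.\tag{13}$$

Let $\mathbb P_j$ be the law of the stopped transcript. Only first-phase observations depend on $j$. Given the past, the one in cycle $l$ is Gaussian with variance $s^2$. Its means under $\mathbb P_0$ and $\mathbb P_j$ differ by $(\varepsilon/C_2)(\psi_j(z_l)-\psi_j(z_{\rho(l)}))$. The chain rule, the overlap bound for the intervals $(\rho(l),l]$, and (13) give
$$\frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{C\varepsilon^2}{Ks^2}\cdot\gamma\log T\cdot\frac{\gamma^2n}c\le C\varepsilon^2\delta^{2+\kappa/2}T\log^3T=\frac CL.$$
For large $L$, Pinsker's inequality gives $K^{-1}\sum_j\mathbb P_j(A_j)\le1/K+0.1\le0.6$.

Finally, draw $j$ uniformly from $\{1,\dots,K\}$. Whenever $\max_l|W_l|>1/4$, replace the entire loss sequence by zero. This defines a valid oblivious adversary against which the regret is always nonnegative. With probability at least $0.3$, the regret is at least $\varepsilon\gamma n/(4C_2)$. Therefore
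$$\mathfrak R_T\ge\frac{\varepsilon\delta T}C\ge\frac{\sqrt T(\varepsilon\sqrt T)^{\kappa/(\kappa+4)}}{C(\log T)^{6/(\kappa+4)}}.$$
Since $\kappa\ge2$ and $\varepsilon^2T\ge1$, this proves Theorem 4.1. □
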